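# On the Determination of Immobility Orders for Analytic and Finite-Type Convex SIP Problems with Index Sets of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex Semi-Infinite Programming (SIP) problems with $n$ variables, an arbitrary compact index set $T\subset\mathbb R^m$ and a known feasible point. The constraint function is either real analytic, or infinitely smooth with finitely many active indices of finite order at that point. We give an algorithm that determines all immobile indices, which may form a continuum, and their immobility orders along all smooth arcs in $T$. It solves at most $n+1$ auxiliary convex problems, however large the orders are. If $T$ is subanalytic of dimension $d$ and the active set has smaller dimension, the auxiliary problems have index sets of dimension at most $d-1$. If $T$ is an interval and the active indices have finite order, one finite convex program suffices, and for analytic data it is a linear program. For subanalytic $T$ we also obtain a finite problem with the same optimal value, built from derivatives along at most $n$ arcs.

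**Keywords:** convex semi-infinite programming, immobile index, immobility order, constraint qualification, subanalytic set, exact discretization.

## 1 Introduction

A convex SIP problem asks for the minimum of a convex function under convex constraints $f(x,t)\le0$, where $t$ runs through a compact set $T$. The classical results on optimality, duality and discretization for such problems rely on the Slater condition. This condition fails when some constraints are active at every feasible point. Their indices are called *immobile*. To repair the classical results, one needs to know these indices and the order to which the constraints are forced to vanish near them.

Kostyukova, Tchemisova and Yermalinskaya (2008, Theorem 3.4) solved this problem when $T$ is an interval. Their DIO algorithm starts from a feasible point $\bar x$ such that all zeros of $f(\bar x,\cdot)$ have finite order. Each iteration solves one finite convex program per active index, and the number of iterations grows with the orders. For polyhedral index sets, algorithms that find the orders along feasible directions were given by Kulahina (2014) and by Kostyukova and Tchemisova (2020). Optimality conditions for index sets defined by nonlinear inequalities were obtained in (Kostyukova and Tchemisova, 2017). A continuum of immobile indices is treated in (Kostyukova and Tchemisova, 2021) for copositive problems, where $f$ is affine in $x$ and quadratic in $t$, and $T$ is a simplex.

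In several dimensions, straight directions do not carry enough information: the degeneracy may be visible only along a curve (Section 3.4). We therefore determine the orders along all arcs at once. We assume either that $f$ is analytic, or that $f$ is $C^\infty$ and the zeros of $f(\bar x,\cdot)$ in $T$ are isolated and of finite order. The results are as follows.

1. For every compact $T\subset\mathbb R^m$, at most $n+1$ auxiliary convex problems produce a subspace $L\subset\mathbb R^n$. All immobile indices and all orders are then read off from $f(\bar x,\cdot)$ and the projection of $\nabla_xf(\bar x,\cdot)$ onto $L$ (Theorem 3.5). For analytic $f$ the auxiliary problems are linear, and any feasible $\bar x$ can be used.
2. If $T$ is subanalytic and the active set has smaller dimension than $T$, so do the index sets of the auxiliary problems (Proposition 3.6).
3. In the setting of the DIO algorithm, with $C^\infty$ data, a single finite convex program replaces all the iterations (Theorem 3.7).
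4. If $T$ is subanalytic, derivatives along at most $n$ arcs give a finite problem with the same optimal value, attained or not (Theorem 4.2).

Several ideas are borrowed. Lowering the dimension by successive multipliers goes back to Abrams and Kerzner (1978) and Borwein and Wolkowicz (1981). Limits of normalized constraints are standard for linear systems (Goberna and López, 1998). The Noetherian argument in Lemma 3.3 is of the kind used by Denef and van den Dries (1988). The program of Theorem 3.7 combines the maximal-support idea of Freund, Roundy and Todd (1985) with the layered structure of the dual of Ramana (1997). Helly's theorem was applied to SIP under regularity conditions by Ben-Tal, Ben-Israel and Rosinger (1979) and by Borwein (1981).

Section 2 contains the definitions. Section 3 describes and justifies the algorithm. Section 4 applies it to optimality conditions and discretization, and Section 5 discusses the scope of the results.

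## 2 Immobile indices and immobility orders along arcs

Consider the problem

$$c(x)\longrightarrow\min,\qquad\text{s.t. } f(x,t)\le0\quad\forall t\in T,\tag{2.1}$$

where $x\in\mathbb R^n$ and $T\subset\mathbb R^m$ is nonempty and compact. The functions $c$ and $f(\cdot,t)$, $t\in T$, are finite and convex on $\mathbb R^n$, and $f$ is smooth on a neighborhood of $\mathbb R^n\times T$. Throughout, *smooth* means $C^\infty$.

Let $X$ be the feasible set and fix $\bar x\in X$. Put

$$b(t)=f(\bar x,t),\qquad a(t)=\nabla_xf(\bar x,t),\qquad R(z,t)=f(\bar x+z,t)-b(t)-a(t)'z,$$

and let $T_a=\{t\in T:b(t)=0\}$ be the active set. For $t\in T$ we have $b(t)\le0$, and $R(\cdot,t)$ is convex and nonnegative.

**Assumption 1.** At least one of the following conditions holds.

**(A)** *Analytic case.* The function $f$ is real analytic on a neighborhood of $\mathbb R^n\times T$.

**(B)** *Finite-type case.* The set $T_a$ is finite, and there are $N\in\mathbb N$ and $\kappa_0>0$ such that $-b(t)\ge\kappa_0|t-t_0|^N$ for each $t_0\in T_a$ and all $t\in T$ near $t_0$.

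This assumption is in force everywhere except in Remark 3.3. On an interval, (B) is Assumption 1 of (Kostyukova et al., 2008). Their Assumption 2, which excludes immobile endpoints, is not needed here.

An *arc* is a smooth map $\gamma:[0,\delta]\to T$ with $\delta>0$; it may be constant. For a smooth scalar or vector function $\varphi$ on $[0,\delta]$, let $\operatorname{ord}\varphi$ be the least $s$ with $\varphi^{(s)}(0)\ne0$, or $\infty$ if there is none. Thus $\operatorname{ord}\varphi\ge s$ if and only if $\varphi(\tau)=O(\tau^s)$.

**Definition 2.1.** The set of *immobile indices* is $T_*=\{t\in T:f(x,t)=0\ \ \forall x\in X\}$. The *immobility order along an arc* $\gamma$ is

$$q(\gamma)=\min_{x\in X}\operatorname{ord}f(x,\gamma(\cdot))-1\in\{-1,0,1,\dots,\infty\}.$$

For $\gamma(\tau)=t\pm\tau$ on an interval, this is the order $q(t)$ computed by the DIO algorithm. Straight arcs give the orders along feasible directions.

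For functions on $T$ we write $\varphi\lesssim w$ if $|\varphi|\le Cw$ on $T$ for some constant $C$. The symbol $\asymp$ denotes two-sided bounds with positive constants.

Given a subspace $L\subset\mathbb R^n$, let $a_L(t)$ be the orthogonal projection of $a(t)$ onto $L$. Define

$$w_L(t)=\big(b(t)^2+|a_L(t)|^2\big)^{1/2},\qquad \Sigma(L)=\operatorname{cl}\Big\{\frac{(b(t),a_L(t))}{w_L(t)}:\ t\in T,\ w_L(t)>0\Big\},$$

$$U(L)=\{u:(0,u)\in\Sigma(L)\},\qquad D(L)=\{z\in L:R(z,\cdot)\lesssim w_L\}.\tag{2.2}$$

The set $U(L)$ is compact, possibly empty, and consists of unit vectors of $L$. The set $D(L)$ is convex and contains $0$. Both are defined without reference to $X$. For subanalytic $T$, Section 3.3 expresses them through derivatives of $f$.

## 3 An algorithm for the immobility orders

### 3.1 Description of the algorithm

Start with $k=0$ and $L_0=\mathbb R^n$. At the $k$-th iteration, consider the convex problem

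$$\mu\longrightarrow\min,\qquad\text{s.t. } z\in D(L_k),\quad |z|_\infty\le1,\quad\mu\ge-1,\quad u'z\le\mu\ \ \forall u\in U(L_k).\tag{3.1}$$

All its inequalities hold strictly at $(z,\mu)=(0,1)$.

If (3.1) has a feasible point $(\tilde z,\mu)$ with $\mu<0$, stop and return $L=L_k$ and $\tilde z$.

Otherwise, choose multipliers for (3.1), that is, vectors $u_1,\dots,u_r\in U(L_k)$ with $1\le r\le n+1$ and numbers $\lambda_j>0$ such that

$$\sum_{j=1}^r\lambda_ju_j'z\ge0\qquad\forall z\in D(L_k).\tag{3.2}$$

Put $L_{k+1}=\{z\in L_k:u_j'z=0,\ j=1,\dots,r\}$ and go to the next iteration.

### 3.2 Justification of the algorithm

The first lemma shows that the multipliers exist.

**Lemma 3.1.** *Let $D\subset\mathbb R^n$ be convex with $0\in D$, and let $U\subset\mathbb R^n$ be compact. Suppose that no $z\in D$ satisfies $u'z<0$ for all $u\in U$. Then some convex combination $v$ of at most $n+1$ points of $U$ satisfies $v'z\ge0$ on $D$.*

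**Proof.** The hypothesis implies $U\neq\emptyset$. Suppose that the compact set $\operatorname{conv}U$ misses the closed cone $D^*=\{v:v'z\ge0\ \forall z\in D\}$. Strict separation gives $z\in D^{**}=\operatorname{cl}\operatorname{cone}D$ with $\max_{u\in U}u'z<0$. After a small perturbation and a positive scaling we have $z\in D$, a contradiction. Carathéodory's theorem bounds the number of points. □

**Lemma 3.2.** *Let $X-\bar x\subset L$ and $z\in X-\bar x$. Then $z\in D(L)$, $u'z\le0$ for all $u\in U(L)$, and*

$$|f(\bar x+z,t)|\le(1+|z|)\,w_L(t)\qquad\forall t\in T.$$

**Proof.** Since $z\in L$, we have

$$-f(\bar x+z,t)+R(z,t)=-b(t)-a_L(t)'z\le(1+|z|)\,w_L(t).$$

Both terms on the left are nonnegative. This gives the estimate, the inclusion $z\in D(L)$, and the inequality $b+a_L'z\le0$. Dividing the last inequality by $w_L$ and taking limits gives $u'z\le0$ on $U(L)$. □

Convexity alone yields $R(\varepsilon z,t)\le C\varepsilon w_L(t)$ for $z\in D(L)$ and $0\le\varepsilon\le1$. The main step is to gain a second factor $\varepsilon$, uniformly near the zeros of $w_L$.

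**Lemma 3.3.** *Let $L$ be any subspace. For each $z\in D(L)$ there is a constant $C$ such that*

$$R(\varepsilon z,t)\le C\varepsilon^2w_L(t)\tag{3.3}$$

*for all $t\in T$ and all sufficiently small $\varepsilon\ge0$. The set $D(L)$ is closed, and in case (A) it is a subspace.*

**Proof.** Write $w=w_L$. The function $\lambda\mapsto R(\lambda z,t)$ and its first derivative vanish at $0$. Hence (3.3) follows once $|\partial_\lambda^2R(\lambda z,t)|\le Cw(t)$ for small $\lambda\ge0$.

*Case (A).* We first prove the following claim.

*Let $h(\lambda,t)$ be analytic near $\{0\}\times T$, and let $h(\lambda,\cdot)\lesssim w$ for each small $\lambda>0$. Then there are $C,\delta>0$ such that $|h|+|\partial_\lambda^2h|\le Cw$ on $[-\delta,\delta]\times T$.*

Fix $t_0\in T$ and expand $h=\sum_{j\ge0}h_j(t)\lambda^j$ near $(0,t_0)$. The ring of analytic germs at $t_0$ is Noetherian, so all the $h_j$ lie in the ideal generated by $h_0,\dots,h_r$ for some $r$. Let $\mathcal I$ be the ideal that these functions generate in the local ring of analytic germs at $(0,t_0)$. The germ

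$$\lambda^{-r-1}\Big(h-\sum_{j\le r}h_j\lambda^j\Big)$$

belongs to $\mathcal I+(\lambda^k)$ for every $k$. By Krull's intersection theorem it belongs to $\mathcal I$. Therefore, near $(0,t_0)$,

$$h(\lambda,t)=\sum_{j=0}^rh_j(t)\big(\lambda^j+\lambda^{r+1}g_j(\lambda,t)\big)\tag{3.4}$$

with analytic $g_j$. Substituting $\lambda=i\eta$ for $i=1,\dots,r+1$ gives

$$h(i\eta,t)=\sum_{j=0}^r\big(i^j+O(\eta)\big)\,\eta^jh_j(t),$$

uniformly for $t$ near $t_0$. Fix a small $\eta>0$. The matrix of this system is close to a nonsingular Vandermonde matrix, so its inverse is uniformly bounded. Hence $|h_j(t)|\le Cw(t)$ for $j\le r$ and $t\in T$ near $t_0$. Now (3.4) and its second derivative in $\lambda$ give the required bound near $(0,t_0)$. Compactness of $T$ proves the claim.

Since $[0,1]z\subset D(L)$, the claim applies to $h=R(\lambda z,t)$ and gives (3.3).

Next, $\{\lambda:\lambda z\in D(L)\}$ is an interval containing $[0,1]$. Suppose it has a finite endpoint $\lambda_0$. Apply the claim to $R((\lambda_0\pm\lambda)z,t)$, with the sign pointing into the interval. It shows that $\lambda_0$ is an interior point, a contradiction. Thus the convex set $D(L)$ contains $\mathbb Rz$ for each of its points $z$, and is a subspace.

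*Case (B).* For $t_0\in T_a$, let $V_L(t_0)$ be the vector space of polynomials of degree less than $N$ that are $O(w)$ on a neighborhood of $t_0$ in $T$. We have $w\ge\kappa_0|t-t_0|^N$ on $T$ near $t_0$, and $w$ is continuous and positive on $T\setminus T_a$. Hence, for smooth $\varphi$,

$$\varphi\lesssim w\iff\text{the Taylor polynomial of }\varphi\text{ of degree }N-1\text{ at }t_0\text{ lies in }V_L(t_0)\ \ \forall t_0\in T_a.\tag{3.5}$$

In particular, $D(L)$ is closed.

Let $z\in D(L)$, and let $P_\lambda$ be this Taylor polynomial for $R(\lambda z,\cdot)$. Then $P_\lambda\in V_L(t_0)$ for $\lambda\in[0,1]$, so the polynomials $\partial_\lambda^2P_\lambda$ form a bounded subset of $V_L(t_0)$. Expanding them in a basis shows that they are $O(w)$ near $t_0$, uniformly in $\lambda$. They differ from $\partial_\lambda^2R(\lambda z,t)$ by $O(|t-t_0|^N)$, also uniformly. Thus $|\partial_\lambda^2R(\lambda z,t)|\le Cw(t)$ on $[0,1]\times T$. □

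**Lemma 3.4.** *Let $z\in D(L)$ and $u'z<0$ for all $u\in U(L)$. Then there is $\kappa>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$f(\bar x+\varepsilon z,t)\le-\kappa\varepsilon\,w_L(t)\qquad\forall t\in T.$$

**Proof.** Choose $\eta>0$ with $u'z<-\eta$ on $U(L)$. On the compact set $\{(\beta,u)\in\Sigma(L):u'z\ge-\eta\}$ the coordinate $\beta$ is negative, hence bounded away from zero. On the rest of $\Sigma(L)$ we have $\beta\le0$. Consequently, for small $\varepsilon>0$, the inequality $\beta+\varepsilon u'z\le-\varepsilon\eta$ holds on all of $\Sigma(L)$. Together with (3.3), this gives

$$f(\bar x+\varepsilon z,t)=b(t)+\varepsilon a_L(t)'z+R(\varepsilon z,t)\le(-\varepsilon\eta+C\varepsilon^2)\,w_L(t).$$

The estimate also holds where $w_L(t)=0$, since all three terms then vanish. Take $\kappa=\eta/2$. □

Call $(L,\tilde z)$ a *terminal pair* if $X-\bar x\subset L$, $\tilde z\in D(L)$ and $u'\tilde z<0$ for all $u\in U(L)$.

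**Theorem 3.5.** *Let $T\subset\mathbb R^m$ be any nonempty compact set, and let Assumption 1 hold. For every choice of multipliers, the algorithm returns a terminal pair at an iteration with number*

$$k_*\le n-\dim X.$$

*In case (B), also $k_*\le|T_a|\binom{m+N-1}{m}$. Every terminal pair $(L,\tilde z)$ has the following properties.*

1. *For small $\varepsilon>0$, the point $\tilde x=\bar x+\varepsilon\tilde z$ is feasible and $-f(\tilde x,\cdot)\asymp w_L$ on $T$. Moreover, $f(x,\cdot)\lesssim w_L$ for every $x\in X$.*
2. *The set of immobile indices is $T_*=\{t\in T:b(t)=0,\ a_L(t)=0\}$.*
3. *For every arc $\gamma$,*
$$q(\gamma)+1=\min\{\operatorname{ord}(b\circ\gamma),\ \operatorname{ord}(a_L\circ\gamma)\}=\operatorname{ord}f(\tilde x,\gamma(\cdot)).$$

*In case (A), all the problems (3.1) are linear, and $\operatorname{aff}X=\bar x+D(L)$.*

**Proof.** We show by induction that $X-\bar x\subset L_k$. This is clear for $k=0$. Suppose it holds at a non-final iteration $k$, and let $z\in X-\bar x$. By Lemma 3.2, $z\in D(L_k)$ and $u_j'z\le0$ for all $j$. Then (3.2) forces $u_j'z=0$, so $z\in L_{k+1}$.

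The $u_j$ are unit vectors of $L_k$. Hence $\dim X\le\dim L_{k+1}<\dim L_k$. This proves the first bound on $k_*$ and shows that the output is a terminal pair.

For the second bound, take a non-final iteration $k$ and put $\varphi=u_1'a$. Then $\varphi\lesssim w_{L_k}$. Choose indices along which $(b,a_{L_k})/w_{L_k}\to(0,u_1)$. Since $u_1\perp L_{k+1}$, along these indices

$$\varphi/w_{L_k}\to1,\qquad w_{L_{k+1}}/w_{L_k}\to0.$$

So $\varphi\lesssim w_{L_{k+1}}$ fails. As $w_{L_{k+1}}\le w_{L_k}$, we have $V_{L_{k+1}}(t_0)\subset V_{L_k}(t_0)$ for all $t_0\in T_a$, and by (3.5) at least one inclusion is strict. Each of these spaces has dimension at most $\binom{m+N-1}{m}$, which gives the bound.

Property 1 follows from Lemmas 3.2 and 3.4. It shows that $f(x,t)=0$ for all $x\in X$ exactly when $w_L(t)=0$, which is property 2. It also shows that the following statements are equivalent for every $s$:

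- $f(x,\gamma(\tau))=O(\tau^s)$ for all $x\in X$;
- $f(\tilde x,\gamma(\tau))=O(\tau^s)$;
- $w_L(\gamma(\tau))=O(\tau^s)$.

This is property 3.

In case (A), the sets $D(L_k)$ are subspaces by Lemma 3.3, so (3.1) is linear. The vectors $z\in D(L)$ with $u'z<0$ on $U(L)$ form a nonempty open subset of $D(L)$. By Lemma 3.4, each of them has a positive multiple in $X-\bar x$. Since $X-\bar x\subset D(L)$, the span of $X-\bar x$ is $D(L)$. □

### 3.3 Properties of the algorithm and further remarks

**Explicit form of the auxiliary problems.** The DIO algorithm reduces a problem on an interval to problems with finite index sets. We now show that the same drop in dimension occurs for subanalytic $T$. This class includes all compact sets defined by finitely many polynomial or analytic equations and inequalities.

We use two results from (Bierstone and Milman, 1988, Theorem 0.1 and Corollary 4.9).

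- A compact subanalytic set is the image, under an analytic map, of a compact real analytic manifold of the same dimension.
- An analytic function that is not identically zero on a connected analytic manifold becomes, locally, a monomial times a nonvanishing function after composition with a proper surjective analytic map from a manifold of the same dimension.

We also need an elementary division rule. For a smooth function $h$ on a cube $Q=[0,1]^{d'}$ and a multi-index $\alpha$, the following are equivalent:

- $|h(\xi)|\le C\xi^\alpha$ on $Q$ for some $C$;
- $\partial^sh/\partial\xi_i^s=0$ on the facet $\xi_i=0$, for all $i$ and $s<\alpha_i$;
- $h/\xi^\alpha$ extends smoothly to $Q$.

The only nontrivial implication is from the second statement to the third. It follows from Taylor's formula with integral remainder, applied to one variable at a time. The quotient is then a weighted integral of $\partial^\alpha h$, so it is jointly continuous when $h$ depends smoothly on parameters.

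If $\pi:Q\to T$ is analytic, $w_L\circ\pi\asymp\xi^\alpha$, and $\varphi\lesssim w_L$ is smooth, we write $\varphi^\pi$ for the smooth quotient $(\varphi\circ\pi)/\xi^\alpha$.

**Proposition 3.6.** *Let Assumption 1 hold, let $T$ be subanalytic of dimension $d$, and let $L$ be a subspace. There are finitely many analytic maps $\pi$ from cubes of dimension at most $d$ into $T$, called charts, whose images cover $T$ and which have the following properties.*

1. *On each chart, either $w_L\circ\pi\equiv0$ (a null chart) or $w_L\circ\pi\asymp\xi^\alpha$ for some $\alpha$.*
2. *A vector $z\in L$ belongs to $D(L)$ if and only if $R(z,\pi(\xi))\equiv0$ on all null charts and, on all other charts,*
$$\frac{\partial^s}{\partial\xi_i^s}R(z,\pi(\xi))=0\qquad\text{whenever }\xi_i=0,\ s<\alpha_i.$$
3. *The set $U(L)$ consists of the vectors $a_L^\pi(\xi)/|a_L^\pi(\xi)|$, where $\pi$ is not null and $b^\pi(\xi)=0$.*
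4. *The points $\xi$ occurring in 2 and 3 run through finitely many cubes of dimension at most $\max\{d-1,\dim T_a\}$.*

**Proof.** Fix $t_0\in T$. Let $\hat b,\hat a$ be $b,a$ in case (A), and their Taylor polynomials of degree $N$ at $t_0$ in case (B). If $S$ is the intersection of $T$ with a small closed ball around $t_0$, then

$$|b-\hat b|+|a-\hat a|\le|b|/2\quad\text{on }S.$$

Hence on $S$ we have $b^2\asymp\hat b^2$ and $w_L^2\asymp\hat b^2+|\hat a_L|^2$, and both right-hand sides are analytic. In particular, $S\cap T_a$ is subanalytic.

Apply the first cited result to $S$ and, separately, to $S\cap T_a$. On each component of the resulting manifolds, pull back the two analytic functions. Apply the second result to the product of those that are not identically zero. By unique factorization, each such factor becomes locally a monomial times a nonvanishing function. Its exponents are even because it is nonnegative.

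Cover the manifolds by finitely many small coordinate cubes, split these into orthants, and rescale. On each chart so obtained, each of $|b|\circ\pi$ and $w_L\circ\pi$ is either zero or $\asymp$ a monomial. Discard the charts of $S$ on which $b\circ\pi\equiv0$; their images are covered by the charts of $S\cap T_a$. Finitely many sets $S$ cover $T$. This proves 1, and ensures that $b\circ\pi\equiv0$ only on cubes of dimension at most $\dim T_a$.

Statement 2 is the division rule.

On a non-null chart, $(b^\pi,a_L^\pi)$ is continuous and bounded away from zero. Its normalization equals $(b,a_L)/w_L$ at $\pi(\xi)$ whenever $\xi^\alpha>0$. Thus $\Sigma(L)$ is the union of the images of these normalizations, which gives 3.

Finally, if $|b|\circ\pi\asymp\xi^\beta$, then the chart is not null and $|b^\pi|\asymp\xi^{\beta-\alpha}$ with $\beta\ge\alpha$. The zeros of $b^\pi$ then form a union of facets. This proves 4. □

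**One program on an interval.** For an arc $\gamma$ and an integer $\ell\ge0$, put

$$M(\gamma,\ell)=\{z\in\mathbb R^n:R(z,\gamma(\tau))=O(\tau^\ell)\}.\tag{3.6}$$

This set is convex and contains $0$. It is defined by the $\ell$ equations $r_s(z)=0$, $s<\ell$, where $r_s(z)=\partial_\tau^sR(z,\gamma(\tau))|_{\tau=0}$.

In case (A) it is a subspace, because analytic functions that vanish on $[0,1]z$ vanish on $\mathbb Rz$. These subspaces are obtained by solving linear equations, as for the directions of constancy in (Wolkowicz, 1978). Indeed, $r_s$ is convex on $M(\gamma,s)$, and a convex function that is constant on one line is constant on all parallel lines. Hence

$$M(\gamma,s+1)=\{z\in M(\gamma,s):\nabla r_s(y)'z=0\ \ \forall y\in M(\gamma,s)\}.$$

Now let $T$ be a nondegenerate interval, let (B) hold, and let $T_a\ne\emptyset$. Let $\gamma_1,\dots,\gamma_p$ be those arcs $\tau\mapsto t\pm\tau$, $t\in T_a$, that stay in $T$ for small $\tau$. Put $\rho_i=\operatorname{ord}(b\circ\gamma_i)$.

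Among the Taylor coefficients of $a\circ\gamma_i$ of order less than $\rho_i$, select those that are not linear combinations of the preceding ones. Denote them by $v_{ij}$, $0\le j<n_i$, and their increasing orders by $s_{ij}$. Note that $n_i\le n$. Put

$$s_{in_i}=\rho_i,\qquad M_{ij}=M(\gamma_i,s_{ij}),\qquad K=1+\sum_in_i.$$

Introduce vectors $z^k,y^k_{ij}\in\mathbb R^n$ for $1\le k\le K$, and numbers $\sigma^k_{ij}\ge0$ for $0\le k\le K$ and $0\le j<n_i$. Set $\sigma^k_{i,-1}=0$. For all $i$ and $k=1,\dots,K$, impose the constraints

$$\begin{aligned}&y^k_{ij}\in M_{ij},\quad|z^k-y^k_{ij}|_\infty\le\sigma^{k-1}_{i,j-1},&&0\le j\le n_i,\\&v_{ij}'z^k+\sigma^k_{ij}\le\sigma^{k-1}_{i,j-1},&&0\le j<n_i.\end{aligned}\tag{3.7}$$

There are $O(n^3p^2)$ variables, whatever the orders are. Consider the finite convex program

$$\sum_{i,j}\sqrt{\sigma^K_{ij}}\longrightarrow\max,\qquad\text{s.t. (3.7), all coordinates in }[-1,1].\tag{3.8}$$

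**Theorem 3.7.** *Let $T$ be a nondegenerate interval, let (B) hold, and let $T_a\neq\emptyset$. Take any optimal solution of (3.8). Let $J_i$ be the least $j$ with $\sigma^K_{ij}>0$, or $n_i$ if there is none, and put*

$$L=\{z:v_{ij}'z=0\text{ for all }i\text{ and }j<J_i\}.$$

*Then $(L,z^K)$ is a terminal pair, and $q(\gamma_i)=s_{iJ_i}-1$ for every $i$. If $f$ is also analytic, the same holds for the linear program of maximizing $\sum_{i,j}\min\{\sigma^K_{ij},1\}$ subject to (3.7) alone.*

**Proof.** 1) We first define a sequence of integer vectors $J^k$, starting from $J^0=0$. Given $J^k$, put

$$Z^k=\Big\{z\in\bigcap_iM_{iJ_i^k}:\ v_{ij}'z\le0\text{ for all }i\text{ and }j\le J_i^k,\ j<n_i\Big\},$$

$$L^k=\{z:v_{ij}'z=0\text{ for all }i\text{ and }j<J_i^k\}.$$

Let $J_i^{k+1}=J_i^k+1$ if $J_i^k<n_i$ and $v_{iJ_i^k}\perp Z^k$, and let $J_i^{k+1}=J_i^k$ otherwise. The convex sets $Z^k$ decrease, so $Z^k\subset L^{k+1}$. The sequence increases at most $K-1$ times and is constant after its first repetition. Hence $J^K=J^{K-1}$.

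Suppose that $X-\bar x\subset L^k$, as is true for $k=0$. Along $\gamma_i$ we have $w_{L^k}=O(\tau^s)$ with $s=s_{iJ_i^k}$. By Lemma 3.2, every $z\in X-\bar x$ lies in $M_{iJ_i^k}$. If $J_i^k<n_i$, dividing $b+a'z\le0$ by $\tau^s$ and letting $\tau\downarrow0$ gives $v_{iJ_i^k}'z\le0$. Thus $X-\bar x\subset Z^k\subset L^{k+1}$, and by induction $X-\bar x\subset L^K$.

2) We claim that $\sigma^k_{ij}$ is positive at some feasible point if and only if $j\ge J_i^k$. For $k=0$, take all $\sigma^0_{ij}=1$ and all other variables zero.

Assume the claim for $k-1$. At every feasible point, the right-hand sides in (3.7) then vanish for $j\le J_i^{k-1}$. Hence $z^k\in Z^{k-1}\subset L^k$, and $\sigma^k_{ij}=0$ for $j<J_i^k$.

Conversely, averaging gives a feasible point with $\sigma^{k-1}_{i,j-1}>0$ for all $j>J_i^{k-1}$. Keep its variables with superscripts less than $k$. Averaging also gives $z\in Z^{k-1}$ with $v_{ij}'z<0$ whenever $j=J_i^{k-1}=J_i^k<n_i$. Choose the remaining variables as follows:

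- $z^k=\varepsilon z$;
- $y^k_{ij}=\varepsilon z$ for $j\le J_i^{k-1}$, and $y^k_{ij}=0$ otherwise;
- $\sigma^k_{ij}=\varepsilon^2$ for $j\ge J_i^k$, and $\sigma^k_{ij}=0$ otherwise;
- all variables with superscripts greater than $k$ are zero.

Let $\varepsilon>0$ be small. The constraints of layer $k$ with $j\le J_i^{k-1}$ hold by the choice of $z$. The other constraints of that layer hold because their right-hand sides are positive, and the later layers are trivially satisfied. This proves the claim.

3) At an optimal solution, every $\sigma^K_{ij}$ that can be positive is positive. In (3.8), which has a compact feasible set, suppose otherwise. A small step of relative length $\theta$ toward a feasible point where this variable is positive gains a term of order $\sqrt\theta$ and loses at most $O(\theta)$, a contradiction. In the linear program the feasible set is a convex cone, so all such variables can be made at least $1$ simultaneously.

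Thus $J=J^K=J^{K-1}$, $L=L^K$, and $z^K\in Z^{K-1}\subset L$. For $J_i<n_i$, (3.7) gives

$$v_{iJ_i}'z^K\le-\sigma^K_{iJ_i}<0.$$

In particular, $v_{iJ_i}$ is not orthogonal to $L$. Hence $w_L(\gamma_i(\tau))\asymp\tau^{s_{iJ_i}}$ for every $i$ and small $\tau$.

The arcs cover a neighborhood of $T_a$ in $T$. Therefore $D(L)=L\cap\bigcap_iM_{iJ_i}$, and $U(L)$ consists of the normalized projections onto $L$ of the vectors $v_{iJ_i}$ with $J_i<n_i$. So $(L,z^K)$ is a terminal pair, and Theorem 3.5 gives the orders. □

**Remark 3.1.** The bound of $n+1$ iterations is attained. Take $T=[-1,1]$, $\bar x=0$, an integer $\nu\ge1$, and

$$f(x,t)=\sum_{j=1}^nx_jt^{2\nu j-1}-t^{2\nu n}.$$

Then $X=\{0\}$, $L_k=\{z:z_1=\dots=z_k=0\}$, and $U(L_k)=\{\pm e_{k+1}\}$ for $k<n$, where the $e_j$ are the coordinate vectors. Here $q(0)=2\nu n-1$, so the DIO algorithm needs $\nu n+1$ iterations. Theorem 3.7 uses one linear program whose size does not depend on $\nu$.

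**Remark 3.2.** Problems with $(d-1)$-dimensional index sets are inherent in the task. Let $S$ be any compact subanalytic subset of dimension $d-1$ of the unit sphere in $\mathbb R^n$. Take

$$T=\{\tau u:0\le\tau\le1,\ u\in S\},\qquad f(x,t)=t'x-|t|^2,\qquad\bar x=0.$$

Then $\dim T=d$, $T_a=\{0\}$, $U(\mathbb R^n)=S$, and $X=\{x:u'x\le0\ \forall u\in S\}$. By compactness of $S$, the orders along all the rays $\tau\mapsto\tau u$ equal $0$ if and only if the system $u'z<0$, $u\in S$, is solvable. Any method that finds the orders therefore decides this system.

**Remark 3.3.** Assumption 1 cannot be dropped, even if $-b$ is the squared distance to $T_a$. Let $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ otherwise. Take $n=1$, $\bar x=0$, $T=[0,\frac12]\times[-1,1]$, and the smooth function

$$f(x,t)=\theta(t_1)\Big(\sqrt{x^2+t_1^4}-t_1^2-(1-t_1)x\Big)-t_2^2.$$

The bracket is positive for $x<0$ and is at least $t_1(x-t_1)$ for $x>0$. Hence $X=\{0\}$ and $T_*=[0,\frac12]\times\{0\}$.

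On the other hand, $a=-(1-t_1)\theta(t_1)$ and $R(z,t)\le|z|\theta(t_1)$. So $D(\mathbb R)=\mathbb R$ and $U(\mathbb R)=\{-1\}$. The algorithm stops at once, and the formula of Theorem 3.5 would give only the origin.

### 3.4 An example

Let $n=3$, $T=[-1,1]^2$, $h(t)=t_2-t_1^2$, and

$$f(x,t)=-h(t)^2-t_1^{10}+x_1t_1^5+x_2^2t_1^6+(x_3+x_3^2)t_1^8.$$

For $\bar x=0$ we have $T_a=\{0\}$, $a(t)=(t_1^5,0,t_1^8)'$ and $R(z,t)=z_2^2t_1^6+z_3^2t_1^8$. The iterations are shown in the table.

| $k$ | $L_k$ | $w_{L_k}\asymp$ | $D(L_k)$ | $U(L_k)$ | Result |
|---|---|---|---|---|---|
| 0 | $\mathbb R^3$ | $h^2+\lvert t_1\rvert^5$ | $\mathbb R^3$ | $\{\pm e_1\}$ | $u_1=e_1,\ u_2=-e_1$ |
| 1 | $\{z_1=0\}$ | $h^2+t_1^8$ | $\mathbb Re_3$ | $\{e_3\}$ | stop, $\tilde z=-e_3$ |

Thus $T_*=\{0\}$ and $\operatorname{aff}X=\mathbb Re_3$. For every arc $\gamma(\tau)=(t_1(\tau),t_2(\tau))$,

$$q(\gamma)=\min\{2\operatorname{ord}(h\circ\gamma),\ 8\operatorname{ord}t_1(\cdot)\}-1.$$

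Along straight directions at the origin the order is $1$ or $3$, and the derivatives of $f$ of order at most $q+1$ do not depend on $x$. They impose no constraint at all. Along the parabola $t_2=t_1^2$ the order is $7$, and the derivatives give

$$x_1=0,\qquad x_2^2=0,\qquad x_3+x_3^2\le0.$$

These relations describe $X$ exactly.

## 4 Use of the immobility orders in convex SIP

In this section, $(L,\tilde z)$ is the output of the algorithm.

### 4.1 Optimality criterion

**Proposition 4.1.** *Let Assumption 1 hold, and let $c$ be differentiable at $\bar x$. Then $\bar x$ is optimal in (2.1) if and only if there are $r\le n$ vectors $u_j\in U(L)$ and numbers $\lambda_j\ge0$ such that*

$$\Big(\nabla c(\bar x)+\sum_{j=1}^r\lambda_ju_j\Big)'z\ge0\qquad\forall z\in D(L).$$

**Proof.** Sufficiency follows from Lemma 3.2 and the convexity of $c$.

If $\bar x$ is optimal, Lemma 3.4 shows that no $z\in D(L)$ satisfies $u'z<0$ for all $u\in U(L)\cup\{\nabla c(\bar x)\}$. Apply Lemma 3.1 to this set. Evaluating the resulting combination at $\tilde z$ shows that $\nabla c(\bar x)$ has positive weight. Divide by this weight. □

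### 4.2 Exact discretization

Write $f_\gamma^{(s)}(x)=\partial_\tau^sf(x,\gamma(\tau))|_{\tau=0}$. Call $(\gamma,\ell)$ *admissible* if $\gamma$ is an analytic arc and $\ell$ is an integer with $0\le\ell\le q(\gamma)+1$. The next theorem is a multidimensional counterpart of Theorem 4.1 and Proposition 4.4 in (Kostyukova et al., 2008).

**Theorem 4.2.** *Let Assumption 1 hold, and let $T$ be subanalytic. There are $r\le n$ admissible pairs $(\gamma_j,\ell_j)$ such that the problem*

$$c(x)\longrightarrow\min,\qquad\text{s.t. } f_{\gamma_j}^{(s)}(x)=0\ \ (0\le s<\ell_j),\quad f_{\gamma_j}^{(\ell_j)}(x)\le0,\quad j=1,\dots,r,\tag{4.1}$$

*has a feasible set containing $X$ and has the same infimum as (2.1). In particular, a point of $X$ is optimal in (2.1) if and only if it is optimal in (4.1).*

**Proof.** For an admissible pair, put

$$H(\gamma,\ell)=\Big\{x:\limsup_{\tau\downarrow0}\tau^{-\ell}f(x,\gamma(\tau))\le0\Big\}.$$

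This set is convex. The constraints in (4.1) generated by $(\gamma,\ell)$ hold on $X$, and they imply $x\in H(\gamma,\ell)$.

Let $c_*=\inf_Xc$. If $c_*=-\infty$, take $r=0$. Otherwise it suffices to find finitely many sets $H(\gamma,\ell)$ whose intersection misses $\{c<c_*\}$. Indeed, Helly's theorem then selects from these sets and $\{c<c_*\}$ at most $n+1$ with empty intersection. One of them must be $\{c<c_*\}$, because all the others contain $X$.

1) *Enforcing membership in $D(L_k)$.* Fix $k\le k_*$ and take the charts of Proposition 3.6 for $L_k$. Consider the following pairs $(\gamma,\ell)$:

- $\gamma(\tau)=\pi(\xi+\tau e_i)$ with $\xi_i=0$, and $\ell=\alpha_i$, on the non-null charts;
- $\gamma\equiv\pi(\xi)$ and $\ell=1$, on the null charts.

Each satisfies $w_{L_k}\circ\gamma=O(\tau^\ell)$, so it is admissible by Lemma 3.2. By Proposition 3.6, $D(L_k)$ is the intersection of $L_k$ with the corresponding sets $M(\gamma,\ell)$.

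Finitely many pairs give the same intersection. In case (A), this holds because the sets $M(\gamma,\ell)$ are subspaces. In case (B), $\ell\ge1$ forces $t_0=\gamma(0)\in T_a$ and $|\gamma(\tau)-t_0|^N=O(\tau^\ell)$. The condition $z\in M(\gamma,\ell)$ is then a homogeneous linear system for the Taylor polynomial of $R(z,\cdot)$ of degree $N-1$ at $t_0$. These polynomials lie in a finite-dimensional space, and $T_a$ is finite, so finitely many systems suffice.

If $z\in L_k$ and $\bar x+z\in H(\gamma,\ell)$, then along $\gamma$

$$0\le R(z,\cdot)=f(\bar x+z,\cdot)-b-a_{L_k}'z\le O(\tau^\ell).$$

Hence, for $z\in L_k$, membership of $\bar x+z$ in finitely many sets $H$ forces $z\in D(L_k)$.

2) *Passing from $L_k$ to $L_{k+1}$.* With a point $\xi$ of a non-null chart, associate

$$\gamma(\tau)=\pi\big(\xi+\tau(\mathbf 1-\xi)\big),\qquad\ell=\sum_{i:\,\xi_i=0}\alpha_i,\tag{4.2}$$

where $\mathbf 1=(1,\dots,1)$. Along this segment the monomial is asymptotic to $\kappa\tau^\ell$ with $\kappa>0$. So the pair is admissible, and

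$$\tau^{-\ell}\varphi(\gamma(\tau))\to\kappa\,\varphi^\pi(\xi)\qquad\text{for every smooth }\varphi\lesssim w_{L_k}.\tag{4.3}$$

Let $k<k_*$. Represent each $u_j$ in (3.2) by a chart point as in Proposition 3.6, and take its pair (4.2). If $z\in L_k$ and $\bar x+z$ lies in the corresponding set $H$, then the inequality $b+a_{L_k}'z\le f(\bar x+z,\cdot)$ and (4.3) give $u_j'z\le0$. If this holds for all $j$ and also $z\in D(L_k)$, then (3.2) gives $z\in L_{k+1}$.

Alternating steps 1) and 2), we obtain finitely many sets $H$ whose intersection lies in the closed convex set $Y=\bar x+D(L)$.

3) *The problem on $Y$.* For $x\in Y$ we have $f(x,\cdot)\lesssim w_L$, so $f(x,\cdot)$ vanishes on the null charts for $L$. Let $S$ be the disjoint union of the cubes of the non-null charts. If $S$ is empty, then $Y=X$ and we are done.

Otherwise, define $g(x,\xi)=f(x,\cdot)^\pi(\xi)$ on $Y\times S$. This function is continuous. It is convex in $x$ for interior points $\xi$, and hence for all $\xi$. Theorem 3.5 gives $g(\tilde x,\cdot)<0$ on $S$. Every $x\in Y$ with $g(x,\cdot)\le0$ is feasible in (2.1). Therefore

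$$\max\Big\{c(x)-c_*,\ \max_{\xi\in S}g(x,\xi)\Big\}\ge0\qquad\forall x\in Y.$$

We use the following theorem of Bohnenblust, Karlin and Shapley (1950). If a family of continuous convex functions has nonnegative supremum at every point of a compact convex subset of $\mathbb R^n$, then for each $\delta>0$ some convex combination of at most $n+1$ of them is at least $-\delta$ on that subset.

Apply it to $Y\cap\{|x-\bar x|\le i\}$ with $\delta=1/i$, and let $i\to\infty$. The weights and the points of $S$ converge along a subsequence. In the limit we obtain a convex combination with

$$\lambda_0\big(c(x)-c_*\big)+\sum_{j=1}^{n+1}\lambda_jg(x,\xi^j)\ge0\qquad\forall x\in Y.$$

Substituting $\tilde x$ shows that $\lambda_0>0$.

Add the pairs (4.2) of the points $\xi^j$. By (4.3), a point $x\in Y$ in their sets $H$ satisfies $g(x,\xi^j)\le0$ for all $j$, and hence $c(x)\ge c_*$. This gives the required finite family. □

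Whenever $q(\gamma_j)$ is finite, one may take $\ell_j=q(\gamma_j)+1$. This only shrinks the feasible set of (4.1), which still contains $X$. The bound $r\le n$ cannot be lowered, as the linear program $\min\{\sum_jx_j:x\ge0\}$ shows.

Curved arcs cannot be avoided either. In the example of Section 3.4, take $c(x)=x_1$, so that the optimal value is $0$. For any finite family of admissible pairs with straight arcs, the origin is an interior point of the feasible set of (4.1). The infimum of (4.1) is then negative.

## 5 Discussion

Under Assumption 1, one subspace $L$ determines all immobile indices and all immobility orders, and at most $n+1$ convex problems find it. The index set may have any dimension and shape. In the analytic case, the immobile indices need not be isolated and their orders need not be finite.

These bounds count auxiliary problems solved exactly, as does the analysis of the DIO algorithm. They are not bounds on running time. When $\dim T\ge2$, the auxiliary problems are in general semi-infinite (Remark 3.2). Forming them requires either the limits in (2.2) or the charts of Proposition 3.6, and we give no estimate for the cost of that step. For smooth non-analytic data with non-isolated active indices, Remark 3.3 shows that the algorithm can fail without a further hypothesis.
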